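# Wealth Gossip Rewards Disagreement: A Sharp Threshold for Decentralized Coin Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega and Jafarkhani introduced two decentralized coin-betting algorithms, DECO-i and DECO-ii, and conjectured that constant gossip suffices for sublinear network regret. We settle this question for the Krichevsky–Trofimov bettor on non-negative losses, the setting of their experiments. With one gossip step per round, DECO-i already fails to estimate a median from three i.i.d. sensors. On fixed smooth losses, one explicit heterogeneity index $\lambda$ governs its behavior. The error is of order $t^{\lambda-1}$ for $1/2<\lambda<1$ and $1/\ln t$ at $\lambda=1$, while for $\lambda>1$ the agents converge to a wrong limit, which we identify. On time-varying losses in two or more dimensions, DECO-i has regret $T^{1/2+o(1)}$ exactly when its gossip schedule exceeds a logarithmic threshold. In contrast, DECO-ii has regret $O(\sqrt{T\ln T})$ with one gossip step per round on every connected graph.

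## I. Introduction

Decentralized online learning lets $N$ agents fit a common model to separate data streams. In round $t$, agent $n$ chooses $x_{n,t}\in\mathbb R^d$, receives a subgradient of a convex loss $l_{n,t}$, and communicates with its neighbors. With $l_t=\frac1N\sum_n l_{n,t}$, performance against a comparator $u$ is measured by the **network regret**

$$R_T(u)=\sum_{t=1}^T\Big(\frac1N\sum_{n=1}^N l_t(x_{n,t})-l_t(u)\Big).\tag{1}$$

*The communication cost of coin betting.* Distributed dual averaging controls such regret with a tuned learning rate [4]. Coin betting [3] replaces that rate by a gambler's wealth. Ortega and Jafarkhani [1] combined coin betting with gossip in two ways. DECO-i gossips the wealth, whereas DECO-ii computes a substitute from a potential. They proved sublinear network regret for DECO-ii with $q(t)=\Theta(t)$ gossip steps in round $t$, and conjectured that $q(t)=O(1)$ is enough.

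They report that DECO-i often performs better, but bound only its local regret. Their extension to compressed messages [2] also uses a linear schedule. The comparator-adaptive method of [5] concerns a different model, with one active agent per round.

*Non-negative losses.* The evidence for the conjecture comes from regression experiments with $q(t)=1$. We therefore study non-negative losses, including fixed objectives and i.i.d. streams. In this class wealth grows at most linearly, so a counterexample cannot rely on exponentially large bets.

*Known sources of bias.* Decentralized gradient descent with a constant step minimizes a quadratically penalized objective [6]. Decentralized Adam can converge to a wrong point because its agents use different learning rates, and consensus on those rates repairs it [7]. The failure studied here occurs even though the learning rates reach consensus. Gossip itself generates wealth, which can keep the common rate from decaying.

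*Contributions.* We prove the following results.

- **A counterexample on stationary data.** DECO-i fails whenever an explicit heterogeneity index exceeds a threshold. This happens on three nodes with the gossip weights and absolute loss used in [1].
- **A phase transition.** For fixed smooth losses we determine the threshold, the limit on both sides, and the exact order of convergence near it.
- **The required gossip schedule.** For DECO-i we give matching bounds on the schedule, including its leading constant. For DECO-ii we prove the conjecture on non-negative losses with $q(t)=1$.

Section II describes the mechanism and summarizes the results. Section III collects tools, and Section IV contains the statements and proofs. Section V works through examples, and Section VI concludes.

## II. The decentralized coin-betting dynamics

### A. High-level idea: earning from disagreement

Suppose the agents are near the global optimum. Their gradients cancel on average, but each agent keeps seeing its own nonzero gradient. After finitely many gossip steps, its state still leans toward its own data. Its next bet leans the same way and earns a small profit.

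These profits do not cancel across agents. In round $t$ they multiply the wealth by about $1+\lambda/t$, so wealth grows like $t^\lambda$. The effective learning rate is wealth divided by $t$. It therefore cannot tend to zero when $\lambda>1$.

### B. Algorithm description

We use the Krichevsky–Trofimov (KT) versions of [1, Algorithm 1], indexing states by the round in which they are used. The gossip matrix $W$ is symmetric and doubly stochastic, and

$$\rho=\big\|W-\tfrac1N\mathbf 1\mathbf 1^\top\big\|<1,\qquad \tau=\frac1{1-\rho}.$$

Initially $G_{n,1}=0$ and $w_{n,1}=\epsilon\in(0,1]$. Agent $n$ plays $x_{n,t}$, receives a *coin* $c_{n,t}\in-\partial l_{n,t}(x_{n,t})$, and earns $r_{n,t}=c_{n,t}\cdot x_{n,t}$. Dropping the index $n$ denotes the array over all agents. Both variants use

$$x_{n,t}=\frac{w_{n,t}}{t}\,G_{n,t},\qquad G_{t+1}=W^{q(t)}(G_t+c_t),\qquad q(t)\ge1.\tag{2}$$

- **DECO-i** sets $w_{t+1}=W^{q(t)}(w_t+r_t)$.
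- **DECO-ii** sets $w_{n,t+1}=F_t(|G_{n,t+1}|)$, where

$$F_t(a)=\frac{\epsilon\,2^t}{\pi\,t!}\,\Gamma\Big(\frac{t+1+a}2\Big)\Gamma\Big(\frac{t+1-a}2\Big).$$

### C. Summary of main results

*1) Heterogeneity decides convergence.* Consider stationary data and a constant schedule $q$. Let $c_n^*$ be the negative expected gradient of agent $n$ at the global optimum. Define the **heterogeneity index**

$$\lambda=\sum_{k\ge1}\frac1N\sum_{m,n}(W^{qk})_{mn}\,c_m^*\cdot c_n^*.\tag{3}$$

With independent streams, DECO-i fails to have sublinear expected regret if $\lambda>1+1/(2N)$ (Theorem 2). On fixed smooth losses it converges to the optimum if and only if $\lambda\le1$ (Theorem 3).

*2) The limit solves a penalized problem.* When $W^q$ is positive definite, the limit in Theorem 3 minimizes the average local loss plus a square-root graph penalty of weight exactly one (Corollary 1).

*3) The variants need different amounts of gossip.* One step per round suffices for DECO-ii (Theorem 1). For $d\ge2$ and $\rho>0$, DECO-i needs an unbounded schedule for sublinear worst-case regret. Its threshold for regret $T^{1/2+o(1)}$ is $\ln t/(2\ln(1/\rho))$ steps (Theorem 4 and Corollary 2).

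## III. Preliminaries for the analysis

### A. Losses and notation

**Definition 1 (Admissible loss).** A loss $l:\mathbb R^d\to[0,\infty)$ is *admissible* if it is convex and $1$-Lipschitz, with $l(0)\le1$.

All losses below are admissible. Examples are the absolute, hinge and logistic losses with features and labels of norm at most one. The bounds on $l(0)$ and $\epsilon$ only fix a scale: replacing $l$ by $l(B\,\cdot)/B$ and $\epsilon$ by $\epsilon/B$ divides decisions and regret by $B$.

The Euclidean norm is $|\cdot|$. For arrays, write

$$\bar a=\frac1N\sum_na_n,\quad a^\perp=a-\bar a,\quad \langle a,b\rangle=\frac1N\sum_na_n\cdot b_n,\quad \|a\|^2=\langle a,a\rangle.$$

A vector is identified with the corresponding constant array. We also set

$$v_t=\bar w_t,\qquad \eta_t=v_t/t,\qquad L_t=3\ln(2t/\epsilon).$$

### B. The KT potential

The next lemma is the one-step inequality of Orabona and Pál [3], with an explicit lower bound on its slack.

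**Lemma 1 (Potential estimates).** The map $G\mapsto F_t(|G|)$ is convex on $|G|\le t$. For $a=|G|\le t-1$ and $|c|\le1$, put $\phi=F_{t-1}(a)$, $b=a/t$ and $r=\phi\,c\cdot G/t$. Then

$$\frac{\epsilon}{2\sqrt t}\,e^{a^2/(2t)}\le\phi\le\frac{2\epsilon}{\sqrt t}\,4^{a^2/t},\tag{4}$$

$$\phi+r-F_t(|G+c|)\ge\tfrac14\big(\phi b^2-b|r|\big)\ge0.\tag{5}$$

*Proof.* The product formula for the Gamma function gives

$$F_t(a)=F_t(0)\prod_{j\ge0}\Big(1-\frac{a^2}{(t+1+2j)^2}\Big)^{-1}.$$

Thus $y\mapsto\ln F_t(\sqrt y)$ is convex and increasing, with slope at least $1/(2t+2)$. This implies the convexity claim.

We have $F_t(0)=\frac{2\epsilon}\pi\int_0^{\pi/2}\cos^t\theta\,d\theta$, so Wallis' inequalities place $F_{t-1}(0)$ between $\epsilon/(2\sqrt t)$ and $2\epsilon/\sqrt t$. Also $F_t(t)=2^tF_{2t}(0)\le2^tF_t(0)$, so convexity gives $F_t(a)\le F_t(0)2^{a^2/t}$ for $0\le a\le t$ and $t\ge1$. These facts prove (4).

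Write $c\cdot G=\zeta a$ with $|\zeta|\le1$, and let $\theta=(1+\zeta)/2$. Then $|G+c|^2\le\theta(a+1)^2+(1-\theta)(a-1)^2$ and $F_t(a\pm1)=(1\pm b)\phi$. Hence

$$\frac{F_t(|G+c|)}\phi\le(1+b)^\theta(1-b)^{1-\theta}\le\big(\theta\sqrt{1+b}+(1-\theta)\sqrt{1-b}\big)^2\le1+\zeta b-\frac{(1-\zeta^2)b^2}4.$$

Since $r=\phi\zeta b$ and $\zeta^2\le|\zeta|\le1$, this proves (5). ∎

### C. Gossip

By (2), $|G_{n,t}|\le t-1$ and $\|G_{t+1}^\perp\|\le\rho^{q(t)}(\|G_t^\perp\|+1)$. Induction gives

$$\|G_{t+1}^\perp\|\le\tau\rho^{q(t)}\le\tau-1.\tag{6}$$

When $q$ is constant, we replace $W$ by $W^q$ and take $q=1$. On mean-zero arrays we then define $K=\sum_{k\ge1}W^k$. Its eigenvalues are $\sigma/(1-\sigma)$, where $\sigma$ ranges over the eigenvalues of $W$ on that subspace. Thus

$$K\succeq-\tfrac12I,\qquad\|K\|\le\tau,\qquad Kc=W(Kc+c),\qquad\lambda=\langle c^*,Kc^*\rangle.\tag{7}$$

## IV. Analysis

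### A. Wealth and regret on non-negative losses

We treat both variants together by viewing DECO-ii as a gambler who withdraws part of the winnings.

**Lemma 2 (Wealth budget).** Both variants satisfy $w_{t+1}=W^{q(t)}(w_t+r_t)-p_t$ with *withdrawals* $p_{n,t}\ge0$, which vanish for DECO-i. Moreover,

$$F_{t-1}(|G_{n,t}|)\le w_{n,t}\le t,\qquad |G_{n,t}|^2\le tL_t,\qquad\|x_t-\eta_tG_t\|\le\sqrt{L_t/t}\,\|w_t^\perp\|.\tag{8}$$

With $A_t=\bar p_t+\frac1N\sum_n|r_{n,t}|$, we have

$$\sum_{t\le T}\frac{A_t}{\sqrt t}\le6\sqrt T,\qquad\sum_{t\le T}\frac{\|w_t^\perp\|}{\sqrt t}\le6\tau\sqrt{NT}.\tag{9}$$

*Proof.* For DECO-ii, let $s_{n,t}$ be the left side of (5) at agent $n$. Convexity gives $p_t\ge W^{q(t)}s_t\ge0$ entrywise. For DECO-i, (5) and convexity give the wealth lower bound by induction, as in [1, Lemma 3].

The subgradient inequality gives

$$r_{n,t}\le l_{n,t}(0)-l_{n,t}(x_{n,t})\le1.\tag{10}$$

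Thus $w_{n,t}\le t$, and (4) bounds $|G_{n,t}|$. The last part of (8) follows from $x_{n,t}-\eta_tG_{n,t}=(w_{n,t}-v_t)G_{n,t}/t$.

Since $|r_{n,t}|\le2-r_{n,t}$ and $\sum_{t\le T}(\bar p_t-\bar r_t)=\epsilon-v_{T+1}\le1$, we have $\sum_{t\le T}A_t\le3T$ for every $T$. Summation by parts proves the first bound in (9). Unrolling $\|w_{t+1}^\perp\|\le\rho\|w_t^\perp\|+\sqrt N A_t$ proves the second. ∎

**Theorem 1 (Network regret bounds).** Let $U_T(u)=\epsilon+(|u|+10\tau\sqrt N)\sqrt{(T+1)L_{T+1}}$. For every admissible loss sequence, schedule and comparator,

$$\text{DECO-i:}\quad R_T(u)\le U_T(u)+\sqrt2\,\tau\sum_{t=2}^T\eta_t\,\rho^{q(t-1)},\quad\text{where }\eta_t\le1;$$

$$\text{DECO-ii:}\quad R_T(u)\le U_T(u)+8\epsilon\tau e^{8\tau}.$$

*Proof.* Split the regret into local regret and disagreement, as in [1]. Convexity and the Lipschitz property give

$$R_T(u)\le\bar G_{T+1}\cdot u-\sum_{t\le T}\bar r_t+\sqrt2\sum_{t\le T}\|x_t^\perp\|.$$

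Using $-\sum_t\bar r_t\le\epsilon-\sum_t\bar p_t$ and Lemma 2, we obtain

$$R_T(u)\le\epsilon+\big(|u|+6\sqrt2\,\tau\sqrt N\big)\sqrt{(T+1)L_{T+1}}+\sum_{t\le T}\big(\sqrt2\,\eta_t\|G_t^\perp\|-\bar p_t\big).$$

For DECO-i, apply (6). For DECO-ii, use $\bar p_t\ge\bar s_t$, (5), (6), (8) and (9) to bound the last sum by

$$\frac32\sqrt{TL_T}+\sum_{t\le T}\frac1N\sum_n\frac{w_{n,t}}t\Big(\sqrt2\,\tau-\frac{|G_{n,t}|^2}{4t}\Big).$$

A summand can be positive only if $|G_{n,t}|^2/t<4\sqrt2\,\tau$. In that case (4) gives $w_{n,t}\le2\epsilon e^{8\tau}/\sqrt t$. The double sum is therefore at most $2\sqrt2\,\epsilon\tau e^{8\tau}\sum_tt^{-3/2}\le8\epsilon\tau e^{8\tau}$. Finally, $6\sqrt2+3/2<10$. ∎

*Remark 1.* This proves the conjecture for DECO-ii on admissible losses, with $q(t)=1$. Its withdrawals pay for its disagreement. DECO-i reinvests all its winnings, and the rest of this section concerns DECO-i only.

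### B. Failure on stationary data

**Lemma 3 (Disagreement compounds).** There is a constant $C$, depending only on $\epsilon$ and $\tau$, such that

$$\ln v_{T+1}\ge\sum_{t=1}^T\frac{\langle c_t,G_t^\perp\rangle-\frac12|\bar c_t|^2}{t}-C.$$

*Proof.* Let $H_t=\frac1N\sum_n\ln w_{n,t}\le\ln v_t$ and $z_n=c_{n,t}\cdot G_{n,t}/t$. By concavity, gossip cannot decrease the average logarithm. Hence $H_{t+1}\ge H_t+\frac1N\sum_n\ln(1+z_n)$.

Choose $t_0\ge2$ so that $L_t/t\le1/4$ for all $t\ge t_0$. For such $t$, (8) gives $|z_n|\le1/2$, so $\ln(1+z_n)\ge z_n-z_n^2/2-|z_n|^3$. Therefore

$$H_{t+1}-H_t\ge\frac{\langle c_t,G_t^\perp\rangle+\bar c_t\cdot\bar G_t}{t}-\frac{|\bar G_t|^2+\tau^2}{2t^2}-\Big(\frac{L_t}t\Big)^{3/2}.$$

Substitute $2\bar c_t\cdot\bar G_t=|\bar G_{t+1}|^2-|\bar G_t|^2-|\bar c_t|^2$. Since $1/t+1/t^2\le1/(t-1)$, the terms involving $\bar G$ are at least

$$\frac{|\bar G_{t+1}|^2}{2t}-\frac{|\bar G_t|^2}{2(t-1)},$$

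which telescopes. The error terms are summable, and (4), (6) and (8) bound the contribution of the first $t_0$ rounds. ∎

Now suppose that the tuples $(l_{1,t},\dots,l_{N,t})$ are i.i.d. over time, and that subgradients are selected by a fixed measurable rule. Put $f_n=\mathbb E\,l_{n,t}$ and $\bar f=\frac1N\sum_nf_n$. Let $m_t$ be the expectation of $c_t$ given the past, and let $\nu$ bound $\mathbb E|\bar c_t-\bar m_t|^2$ for all $t$. We can take $\nu=0$ for fixed losses, $\nu=1/N$ for independent agents, and $\nu=1$ in general.

**Theorem 2 (Heterogeneity lower bound).** Suppose $\bar f$ has a unique minimizer $x^*$, at which every $f_n$ is differentiable. Let $c_n^*=-\nabla f_n(x^*)$, and run DECO-i with a constant schedule. If $\mathbb ER_T(x^*)=o(T)$, then

$$\mathbb E\ln v_T\ge(\lambda-\nu/2-o(1))\ln T.\tag{11}$$

Consequently, if $\lambda>1+\nu/2$, then $\limsup_T\mathbb ER_T(x^*)/T>0$.

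*Proof.* Let $\Delta(x)=\frac1N\sum_n\bar f(x_n)-\bar f(x^*)\ge0$, so that $\mathbb ER_T(x^*)=\sum_{t\le T}\mathbb E\Delta(x_t)$.

Taking conditional expectations in the subgradient inequality gives $-m_{n,t}\in\partial f_n(x_{n,t})$. Subgradients converge to the gradient as one approaches a point of differentiability. Also, $\Delta$ is bounded away from zero outside each neighborhood of $x^*$. For every $\delta>0$ there is thus a constant $C_\delta$ with

$$\chi_t:=\mathbb E\|m_t-c^*\|\le\delta+C_\delta\,\mathbb E\Delta(x_t).$$

Sublinear regret gives $\sum_{t\le T}\chi_t=o(T)$, and hence $\sum_{t\le T}\chi_t/t=o(\ln T)$.

The array $c^*$ has mean zero. By (2) and (7), $Z_t=\mathbb EG_t^\perp-Kc^*$ satisfies $\|Z_{t+1}\|\le\rho(\|Z_t\|+\chi_t)$. Therefore $\sum_{t\le T}\|Z_t\|/t=o(\ln T)$ as well. Finally,

$$\mathbb E\langle c_t,G_t^\perp\rangle=\mathbb E\langle m_t,G_t^\perp\rangle\ge\lambda-\|Z_t\|-\tau\chi_t,\qquad\mathbb E|\bar c_t|^2\le\nu+\chi_t.$$

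Lemma 3 now gives (11). Since $v_T\le T$, (11) is impossible when $\lambda-\nu/2>1$. ∎

### C. The threshold, the limit and the rate

**Assumption 1 (Fixed smooth losses).** The schedule is constant and $l_{n,t}=f_n$. Each $f_n$ is twice continuously differentiable, with $0\prec\nabla^2f_n\preceq\beta I$ for some $\beta<2$. The average $\bar f$ attains its minimum at $x^*$.

Logistic regression with features of norm at most one qualifies, with $\beta=1/4$, if each agent's features span $\mathbb R^d$ and a global minimizer exists. Constants in this subsection may depend on the losses, $W$ and $\epsilon$.

Put $f(x)=\frac1N\sum_nf_n(x_n)$. Its gradient for the array inner product is $\nabla f(x)=(\nabla f_n(x_n))_n$. Let $y_t=\eta_tG_t$. Then (2) becomes

$$y_{t+1}=\frac{\eta_{t+1}}{\eta_t}\,W\big(y_t-\eta_t\nabla f(x_t)\big).\tag{12}$$

We compare this recursion with the constant-step diffusion map $S_\eta(x)=W(x-\eta\nabla f(x))$ of [8].

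**Lemma 4 (Bounded iterates).** Under Assumption 1, $\eta_{t+1}/\eta_t\to1$ and $w_{n,t}/v_t\to1$. The arrays $x_t$, $y_t$ and $w_t^\perp$ are bounded, and $\|x_t-y_t\|=O(1/v_t)$.

*Proof.* By (8), $|r_{n,t}|\le Nv_t\sqrt{L_t/t}=o(v_t)$. Thus $v_{t+1}/v_t\to1$ and $\|w_{t+1}^\perp\|\le\rho\|w_t^\perp\|+o(v_t)$. This proves both limits, and gives $x_{n,t}=(1+o(1))y_{n,t}$.

Since $\bar f$ is convex with a unique minimizer, $\bar f(y)\ge4\gamma|y|-C$ for some $\gamma>0$. For an array $x$, a vector $y$ and $c=-\nabla f(x)$, (10) gives

$$\langle c,x\rangle\le1-\bar f(y)+\|x-y\|,\qquad\bar c\cdot y\le\langle c,x\rangle+\|x-y\|.$$

Hence there is $M$ such that, whenever $|y|\ge M$ and $\|x-y\|\le\tau+\gamma|y|$,

$$\langle c,x\rangle\le0,\qquad\bar c\cdot y\le-1,\qquad|y+\eta\bar c|\le|y|\quad(0<\eta\le1).\tag{13}$$

For large $t$, (6) gives $\|x_t-\bar y_t\|\le\tau+\gamma|\bar y_t|$. If $|\bar y_t|\ge M$, then (13) gives $\eta_{t+1}\le\eta_t$ and $|\bar y_{t+1}|\le|\bar y_t|$. Otherwise $|\bar y_{t+1}|\le2(M+1)$.

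So $y_t$ and $x_t$ are bounded, and therefore so are $r_t$ and $w_t^\perp$. The last claim follows from $x_{n,t}-y_{n,t}=(w_{n,t}-v_t)y_{n,t}/v_t$. ∎

Let $\mathcal D=\{x:\|x^\perp\|\le\tau-1,\ |\bar x|\le M+1\}$. Fix a closed ball centered at zero that contains $\mathcal D$, $x^*$ and all $x_t,y_t$. On this ball $\nabla^2f\succeq\mu I$ for some $\mu>0$. With $\kappa=\min\{\mu,2-\beta\}$, the map $S_\eta$ is therefore $(1-\kappa\eta)$-Lipschitz there, for all $0<\eta\le1$.

**Lemma 5 (Equilibria).** For $0<\eta\le1$, the map $S_\eta$ has a unique fixed point $X(\eta)$ in $\mathcal D$. Set $X(0)=x^*$ and $c(\eta)=-\nabla f(X(\eta))$. Then $c(\eta)$ has mean zero. With $\Lambda(\eta)=\langle c(\eta),Kc(\eta)\rangle$,

$$X(\eta)^\perp=\eta Kc(\eta),\qquad\langle c(\eta),X(\eta)\rangle=\eta\Lambda(\eta),\tag{14}$$

$$\|X(\eta')-X(\eta)\|\le\frac{|\eta'-\eta|}{\kappa\eta}\quad(\eta,\eta'>0),\qquad\|X(\eta)-x^*\|=O(\eta),\tag{15}$$

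$$(\eta'-\eta)\big(\Lambda(\eta)-\Lambda(\eta')\big)\ge(2/\beta-1)\mu^2\|X(\eta')-X(\eta)\|^2\quad(0\le\eta<\eta'\le1).\tag{16}$$

The function $\Lambda$ is continuous and non-increasing, takes each nonzero value at most once, and satisfies $\Lambda(0)=\lambda$ and $\Lambda(1)\le1$.

*Proof.* By (13) and $\rho\tau=\tau-1$, the set $\mathcal D$ is invariant under $S_\eta$. Banach's theorem gives the fixed point. Taking the mean and mean-zero parts of its equation gives $\bar c(\eta)=0$ and (14). Since $\|S_{\eta'}(x)-S_\eta(x)\|\le|\eta'-\eta|$, contraction gives the first part of (15). For the second,

$$\mu\|X(\eta)-x^*\|^2\le\langle c^*-c(\eta),\eta Kc(\eta)\rangle\le\eta\beta\tau\|X(\eta)-x^*\|.$$

Let $z=c(\eta')-c(\eta)$. Co-coercivity of the gradient of a $\beta$-smooth convex function [9, Theorem 2.1.5] gives the inequality below, and (14) gives the equality:

$$-\frac{\|z\|^2}\beta\ge\langle z,X(\eta')-X(\eta)\rangle=\frac{\eta'-\eta}2\big(\Lambda(\eta')-\Lambda(\eta)\big)+\frac{\eta'+\eta}2\langle z,Kz\rangle.$$

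Now $K\succeq-\frac12I$ and $\|z\|\ge\mu\|X(\eta')-X(\eta)\|$ yield (16).

If $\Lambda(\eta)=\Lambda(\eta')$ with $\eta<\eta'$, then (16) gives $X(\eta)=X(\eta')$, and (14) forces the common value to be zero. Continuity follows from (15), and $\Lambda(1)\le1$ follows from (10) and (14). ∎

Define $\eta_\infty=0$ if $\lambda\le1$. Otherwise, let $\eta_\infty\in(0,1]$ be the unique solution of $\Lambda(\eta)=1$. For $\eta\in(0,1]$, the quantity $\Lambda(\eta)-1$ has the sign of $\eta_\infty-\eta$.

**Theorem 3 (Phase transition).** Under Assumption 1, DECO-i satisfies $\eta_t\to\eta_\infty$ and $x_t\to X(\eta_\infty)$. The limit does not depend on $\epsilon$, and the following rates hold.

| Index | Error $\lVert x_t-x^*\rVert$ | Regret $R_T(x^*)$ |
|---|---|---|
| $\lambda\le1/2$ | at most $t^{-1/2+o(1)}$ | at most $T^{o(1)}$ |
| $1/2<\lambda<1$ | $\Theta(t^{\lambda-1})$ | $\Theta(T^{2\lambda-1})$ |
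| $\lambda=1$ | $\Theta(1/\ln t)$ | $\Theta(T/\ln^2T)$ |
| $\lambda>1$ | tends to a positive constant | $\Theta(T)$ |

*Proof.* On our ball, $\Delta(x)=\Theta(\|x-x^*\|^2)$. The last column therefore follows from the middle one.

*Step 1: tracking the equilibrium.* Let $e_t=\|y_t-X(\eta_t)\|$, a bounded sequence. The map $x\mapsto\langle\nabla f(x),x\rangle$ is Lipschitz on the ball, so Lemma 4 and (14) give $\bar r_t=\eta_t\Lambda(\eta_t)+O(e_t+1/v_t)$. Since $(t+1)\eta_{t+1}=t\eta_t+\bar r_t$,

$$\frac{\eta_{t+1}}{\eta_t}-1=\frac{\Lambda(\eta_t)-1}{t+1}+O\Big(\frac{e_t}{v_t}+\frac1{v_t^2}\Big).\tag{17}$$

Replacing $\nabla f(x_t)$ by $\nabla f(y_t)$ in (12) costs $O(\eta_t/v_t)=O(1/t)$. Contraction and (15) then give

$$e_{t+1}\le(1-\kappa\eta_t)e_t+O\big(1/t+|\eta_{t+1}/\eta_t-1|\big).$$

Fix any $\alpha>1/2$. Along times with $v_t\ge t^\alpha$, we have $1/v_t=o(\eta_t)$ and $v_t^{-2}\le1/t$. By (17), all sufficiently large such times satisfy

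$$e_{t+1}\le(1-\kappa\eta_t/2)e_t+C/t.\tag{18}$$

*Step 2: the limiting step size.* Fix $\delta>0$ and an integer $k$. If $t$ is large and $\eta_t\ge\delta$, then $\eta_j\ge\delta/2$ for $t-k\le j\le t$, because $\eta_{j+1}/\eta_j\to1$. Applying (18) $k$ times, and then letting $k$ grow, shows that $e_t\to0$ along these times. Along them, (17) reads

$$\eta_{t+1}-\eta_t=\eta_t\,\frac{\Lambda(\eta_t)-1+o(1)}{t+1}.\tag{19}$$

Above $\eta_\infty+\delta$, the step size thus eventually decreases by at least a positive constant times $1/t$ per round. Its increments vanish and $\sum1/t$ diverges, so $\limsup\eta_t\le\eta_\infty$.

If $\eta_t\to0$, Theorem 1 gives $R_T(x^*)=o(T)$, and Theorem 2 gives

$$v_t\ge t^{\lambda-o(1)}.\tag{20}$$

In particular, all three statements hold when $\lambda\le1$.

If $\lambda>1$, (20) is impossible. So for every small $\delta$ we have $\eta_t\ge\delta$ infinitely often. On $[\delta,\eta_\infty-\delta]$, (19) eventually gives an increase of at least a positive constant times $1/t$. The sequence therefore eventually stays above $\delta$, and $\liminf\eta_t\ge\eta_\infty-\delta$. Hence $\eta_t\to\eta_\infty$, $e_t\to0$ and $x_t\to X(\eta_\infty)$. By (14), $\|X(\eta_\infty)^\perp\|\ge\eta_\infty>0$. This proves the last row.

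*Step 3: the range $1/2<\lambda\le1$.* By (20), inequality (18) holds for all large $t$. Multiplying it by $v_{t+1}=v_t(1+o(\eta_t))$ gives

$$v_{t+1}e_{t+1}\le(1-\kappa\eta_t/4)\,v_te_t+2C\eta_t.$$

Thus $e_t=O(1/v_t)=o(\eta_t)$. For small $\eta$, (14) and (15) give $\eta\Lambda(\eta)\le\|X(\eta)-x^*\|=O(\eta)$. Hence $\|x_t-x^*\|=\Theta(\eta_t)$. Together with (16), the same estimates give $\lambda-\Lambda(\eta)=\Theta(\eta)$. Equation (17) becomes

$$\frac{\eta_{t+1}}{\eta_t}=1+\frac{\lambda-1-\Theta(\eta_t)}{t+1}+O(v_t^{-2}),$$

and the last term is summable by (20).

If $\lambda<1$, summing logarithms first gives $\eta_t=t^{\lambda-1+o(1)}$. Then $\sum\eta_t/t$ converges, and summing again gives $\eta_t=\Theta(t^{\lambda-1})$.

If $\lambda=1$, we obtain $1/\eta_{t+1}-1/\eta_t=\Theta(1/t)+O(t/v_t^3)$. The error is summable by (20), so $\eta_t=\Theta(1/\ln t)$.

*Step 4: the step size for $\lambda\le1/2$.* Fix $0<\delta<1/6$, and put $\alpha=1/2+\delta$ and $\omega_t=t^{-1/2+\delta}$. We claim that $\eta_t=O(\omega_t)$.

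Choose $t_0$ large enough for (18), and suppose $t\ge t_0$ and $v_t\ge t^\alpha$. Take the smallest $s\ge t_0$ such that $v_j\ge j^\alpha$ throughout $[s,t]$. Then $v_s=O(s^\alpha)$. On this interval, (18) gives

$$\frac{e_j}{v_j}\le j^{-2\delta}\eta_je_j\le\frac2\kappa\,j^{-2\delta}\Big(e_j-e_{j+1}+\frac Cj\Big).$$

By summation by parts, the errors in (17) sum to $O(1)$, uniformly in $s$ and $t$. Since $\Lambda\le1/2$, we get $v_t=O(v_s\sqrt{t/s})=O(t^\alpha)$. This proves the claim.

*Step 5: the error for $\lambda\le1/2$.* Write $g_t=\nabla\bar f(\bar y_t)$, so that $\bar c_t=-g_t+O(\|x_t-\bar y_t\|)$.

Suppose first that $x^*=0$. Then $g_t\cdot\bar G_t\ge\mu\eta_t|\bar G_t|^2$ and $|g_t|\le\beta\eta_t|\bar G_t|$. By Lemma 4 and (6), $\|x_t-\bar y_t\|\le\eta_t(\tau+o(1)|\bar G_t|)$ for large $t$. Therefore

$$|\bar G_{t+1}|^2-|\bar G_t|^2\le\eta_t\big(-(2\mu-o(1))|\bar G_t|^2+O(1+|\bar G_t|)\big).$$

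Since $\bar G_t$ moves by at most one per round, it is bounded. Thus $\|x_t\|=O(\omega_t)$.

Now suppose $x^*\ne0$. By (6), (8) and Lemma 4, both $\|x_t-\bar y_t\|$ and $|\bar G_t|/t$ are $O(\omega_t)$. Hence $\bar r_t=-g_t\cdot\bar y_t+O(\omega_t)$, and

$$\bar y_{t+1}-\bar y_t=\eta_{t+1}\bar c_t+\frac{\bar r_t-\eta_t}{t+1}\bar G_t=-P_tg_t+O(\omega_t^2),\qquad P_t=\eta_{t+1}I+\frac{\eta_t\bar G_t\bar G_t^\top}{t+1}.$$

Here $P_t\succeq\eta_{t+1}I$ and $\|P_t\|=O(\omega_t)$. Put $D_t=\bar f(\bar y_t)-\bar f(x^*)$. For large $t$, smoothness and Young's inequality give

$$D_{t+1}\le D_t-\tfrac14\eta_{t+1}|g_t|^2+O(\omega_t^4/\eta_{t+1}).$$

Choose $D_*>0$ so that $D_t\le D_*$ implies $|\bar y_t|\ge|x^*|/2$. At such times, (8) gives $\eta_t\ge|x^*|/(2\sqrt{tL_t})$, so $\eta_{t+1}\ge t^{-1/2-\delta}$ for large $t$. Since $|g_t|^2\ge2\mu D_t$,

$$D_{t+1}\le\big(1-\tfrac\mu2t^{-1/2-\delta}\big)D_t+O(t^{-3/2+5\delta}).$$

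Sublinear regret implies that $D_t\le D_*$ at arbitrarily late times. The recursion then preserves this inequality, and induction gives $D_t=O(t^{-1+6\delta})$. Thus $\|x_t-x^*\|=O(t^{-1/2+3\delta})$. As $\delta$ is arbitrary, the first row follows. ∎

**Corollary 1 (The problem that DECO-i solves).** Under Assumption 1, suppose the per-round matrix $W^q$ is positive definite. Then $x_t$ converges to the unique minimizer of

$$\frac1N\sum_{n=1}^Nf_n(x_n)+\sqrt{\big\langle x,(W^{-q}-I)x\big\rangle}.$$

*Proof.* Denote the penalty by $\Omega(x)$, and let $X=X(\eta_\infty)$ and $c=c(\eta_\infty)$. On mean-zero arrays, $W^{-q}-I=K^{-1}$. Since $\langle c,Kc\rangle\le1$, Cauchy–Schwarz gives $\langle c,x\rangle\le\Omega(x)$ for all $x$. By (14), both sides equal $\eta_\infty$ at $X$. Hence $-\nabla f(X)=c\in\partial\Omega(X)$, so $X$ is a minimizer. Strict convexity gives uniqueness. ∎

*Remark 2.* A norm penalty forces exact consensus only when its weight is large enough. Here the required weight is $\sqrt\lambda$, and the algorithm always supplies weight one.

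### D. The gossip schedule for time-varying losses

For fixed smooth losses, a large enough graph-dependent constant $q$ restores convergence. The next construction shows that no constant suffices when the data change.

**Theorem 4 (Worst-case lower bound).** Let $d\ge2$ and $\rho>0$, and let $q$ be non-decreasing. For every sufficiently large $T$, there are losses $l_{n,t}(x)=|z_{n,t}\cdot x-1|$ with $|z_{n,t}|\le1$ on which DECO-i satisfies

$$R_T(0)\ge\frac{T\rho^{q(T)}}{2600\,N\tau^2}-19\,T^{1/4}.$$

*Proof.* We will maintain $z_{n,t}\cdot x_{n,t}<1$, so that $c_t=z_t$. The algorithm is deterministic, so the losses can be fixed in advance. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and let $k=\lfloor T/12\rfloor$. Set $z_t=0$ for $t\le T-3k$. The remaining rounds form three phases of length $k$, all with $t>3T/4$.

*Phase 1: build wealth.* All agents share a state $G_{n,t}=a_t\mathbf e_1$. Give them $z_{n,t}=\gamma_t\mathbf e_1$, where $\gamma_t=\min\{1,T/(4v_ta_t)\}$ and $\gamma_t=1$ if $a_t=0$. Their rewards lie in $[0,1/3]$.

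While $v_ta_t<T/4$, the value $a_t$ increases by one per round. By (8), this lasts $o(T)$ rounds. Every later reward in the phase is at least $1/4$. So the phase ends with common wealth $w'\ge T/50$ and some state $a\mathbf e_1$. Moreover,

$$\ln\frac{w'}\epsilon\le\sum_t\frac{\gamma_ta_t}t\le\frac{2a^2}{3T}.\tag{21}$$

*Phase 2: earn from disagreement.* Choose a mean-zero eigenvector $\xi$ of $W$ with eigenvalue $\pm\rho$ and $\max_n|\xi_n|=1$. Let $h=1/(2\tau)$. The states will have the form $G_{n,t}=a\mathbf e_1+b_t\xi_n\mathbf e_2$, starting from $b_t=0$. Set $z_{n,t}=\pm h\xi_n\mathbf e_2$, using the sign of $b_t$, or $+$ if $b_t=0$.

Then $|b_{t+1}|=\rho^{q(t)}(|b_t|+h)$. After the first round, $h\rho^{q(T)}\le|b_t|\le1/2$. The rewards $w_{n,t}h|b_t|\xi_n^2/t$ lie in $[0,1/4]$, so every wealth stays at least $w'$. The mean wealth $w''\le T$ at the end of the phase satisfies

$$w''-w'\ge\frac{(k-1)\,w'h^2\rho^{q(T)}}{NT}\ge\frac{T\rho^{q(T)}}{2600\,N\tau^2}.$$

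*Phase 3: lose the wealth.* Give everyone $z_{n,t}=-\mathbf e_1$ for $\lceil a\rceil$ rounds, and zero afterward. These rounds fit in the phase by (8). For $j=0,\dots,\lceil a\rceil-1$, the rewards are negative and every wealth is multiplied by $1-(a-j)/t$ before gossip. Since $\sum_j(a-j)\ge a^2/2$, (21) gives

$$v_{T+1}\le w''e^{-a^2/(2T)}\le T(\epsilon/w')^{3/4}\le19\,T^{1/4}.$$

Finally, $l_{n,t}(x)-l_{n,t}(0)\ge-z_{n,t}\cdot x$, so $R_T(0)\ge-\sum_t\bar z_t\cdot\bar x_t$. In Phases 1 and 3, $\bar z_t\cdot\bar x_t$ is the change in mean wealth. In Phase 2 it is zero. Therefore

$$R_T(0)\ge-(w'-\epsilon)+(w''-v_{T+1}),$$

and the claim follows. ∎

Theorems 1 and 4 together determine the schedule.

**Corollary 2 (Necessary and sufficient gossip).** Let $d\ge2$ and $\rho>0$, and let $q$ be non-decreasing. The worst-case regret of DECO-i over admissible losses is $o(T)$ for every fixed comparator if and only if $q(t)\to\infty$. It is at most $T^{1/2+o(1)}$ for every fixed comparator if and only if

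$$\liminf_{t\to\infty}\frac{q(t)}{\ln t}\ge\frac1{2\ln(1/\rho)}.$$

## V. Operational details

We now calculate the index in small examples, using the Metropolis–Hastings weights of [1] and $q=1$. On the graphs below, $W=I-\mathcal L/3$, where $\mathcal L$ is the graph Laplacian.

*Three sensors.* On a three-node path, let $\xi=(1,0,-1)$. Sensor $n$ observes $Y_{n,t}$, equal to $\xi_n/2$ plus independent uniform noise on $[-1/4,1/4]$. Its loss is $|x-Y_{n,t}|$. The pooled median is $x^*=0$, and $c^*=\xi$. Since $W\xi=\frac23\xi$,

$$\lambda=2\|\xi\|^2=\frac43>\frac76=1+\frac1{2N}.$$

By Theorem 2, the expected regret of DECO-i is not sublinear. By Theorem 1, DECO-ii has regret $O(\sqrt{T\ln T})$ on the same data.

*A ring of twenty agents.* Let $\xi=1$ on ten consecutive nodes and $\xi=-1$ on the others. The least-energy flow with divergence $\xi$ has edge values $-4,\dots,5,4,\dots,-5$, whose squares sum to $170$. Since $K=3\mathcal L^{-1}-I$ on mean-zero arrays,

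$$\langle\xi,K\xi\rangle=3\cdot\frac{170}{20}-1=24.5.$$

Suppose the agents estimate one log-odds, and agent $n$ holds a fraction $\pi_n=1/2+b\xi_n$ of positive labels. Its loss is

$$f_n(x)=\pi_n\ln(1+e^{-x})+(1-\pi_n)\ln(1+e^x).$$

Assumption 1 holds, and $\lambda=24.5\,b^2$. With fractions of 70% and 30%, $\lambda=0.98$ and the error is $\Theta(t^{-0.02})$. With fractions of 75% and 25%, $\lambda>1.5$ and the agents converge to a wrong limit.

*Choosing the schedule.* We always have $\lambda\le\rho^q/(1-\rho^q)$. Hence $\rho^q\le1/3$ puts every problem satisfying Assumption 1 in the fastest regime. In the synthetic experiments of [1], all agents share one regression parameter and the noise is symmetric. There $c^*=0$ and $\lambda=0$, so those experiments do not test this threshold.

## VI. Conclusion

On non-negative losses, the two KT variants of DECO give opposite answers to the constant-gossip conjecture. One step per round suffices for DECO-ii. DECO-i reinvests profits earned from disagreement, which produces a sharp heterogeneity threshold on fixed smooth data and a logarithmic gossip requirement for near-square-root regret on changing data.

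Our lower bounds concern DECO-i, and we have not treated other potentials or losses unbounded below. We also leave open whether the additive term $e^{8\tau}$ in Theorem 1 can be reduced to a polynomial in $\tau$, and what the exact threshold is for noisy data.
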